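# Adaptive Sampling Is Worth a Factor of π in High-Dimensional Convex Hull Membership

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the convex hull membership (CHM) problem, a learner samples $K$ distributions on $\mathbb R^d$ to decide whether the hull of their means meets a target. We ask how much adaptive sampling saves on a typical instance. We take Gaussian arms with a standard Gaussian prior, let $K$ and $d$ grow proportionally, and suppose that the prior leaves the answer in doubt. When the target is the origin, or any convex cone, the ratio between the characteristic times of uniform and optimal sampling converges to $\pi$. We also find the limit for general convex targets. On feasible and infeasible instances alike, the optimal allocation is asymptotically a vector of barycentric coordinates, which yields a simple Thompson sampling rule. For the origin, we compute the optimal Bayes error with a large constant number of pulls per arm, and the same factor $\pi$ appears.

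## 1 Introduction

In pure exploration, a learner samples the arms of a multi-armed bandit to answer a question about their means. At small risk $\delta$ this takes about $T^*\ln(1/\delta)$ samples. The characteristic time $T^*$ is determined by a game between an allocation of the samples and an alternative instance [3, 6]. The best allocation depends on the unknown means, and an adaptive sampling rule has to learn it.

In the CHM problem, the question is whether the convex hull of the means contains a given point or meets a given set. Qiao and Tewari [16] treated the problem on the line with Thompson-CHM, an algorithm that draws from the posterior conditioned on feasibility. They found a dichotomy: a feasible instance calls for only the two extreme arms, whereas an infeasible one calls for every arm. On the line, the optimal allocation can beat the uniform one by a factor close to $K$. Their motivating application, testing Pareto optimality from noisy gradients, is multidimensional, and there their proposed algorithm needs an oracle for the optimal weights.

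Thompson-CHM comes with a prior. This suggests a question that, to our knowledge, has not been asked: *on a high-dimensional instance drawn from the prior, what is the optimal allocation, and how much does it save?*

For most choices of the parameters, the prior alone determines the answer with high probability. We study the remaining, critical, cases. For the origin, Wendel's theorem [20] places them at $K\sim2d$.

The inner problem of the game is nonconvex on both sides of the feasibility boundary, and the allocation may depend on all $Kd$ coordinates of the instance. We handle both difficulties by showing that all mixtures of arms that nearly reach the target are close to one another. This fact determines the value of the game for all allocations at once.

We make three contributions.

- For convex targets at criticality, we determine the characteristic time, the optimal allocation and the gain over non-adaptive sampling. The gain is $\pi$ for every cone. The dichotomy between feasible and infeasible instances disappears to first order.
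- We give a version of Thompson-CHM that needs no oracle for the weights. It is $\delta$-correct on all instances and comes arbitrarily close to optimal on typical critical ones.
- We reverse the order of the limits and let the dimension grow with the number of pulls per arm fixed. For the origin we find the sharp asymptotics of the Bayes error, with a lower bound against all adaptive strategies.

## 2 Related Work

**Feasibility testing:** Kaufmann, Koolen and Garivier [11] introduced conditional posterior sampling for testing the lowest mean. Niss, Sun and Tewari [14] introduced the stochastic CHM problem, and Gangrade et al. [4] test the feasibility of linear programs from bandit feedback. The work closest to ours is [16]. None of these papers evaluates the game on random instances.

**Priors and adaptivity:** Best-arm identification under a prior is studied in [2, 9], and the power of adaptivity in linear bandits in [12]. Exact high-dimensional Bayesian asymptotics are obtained in [18] for regret rather than for testing.

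**Random convex geometry:** Separating Gaussian points from the origin is the spherical perceptron problem. The collapse of its solution set at capacity goes back to Gardner [5], and the truncated Gaussian law of its dual weights to Opper [15], both by physics methods. We locate thresholds and near-optimizers with Gordon's inequality [8], following Stojnic and Thrampoulidis, Oymak and Hassibi (see [19]). Proposition 1 is a routine use of that method. For fluctuations we use conic intrinsic volumes [1, 7, 13], applied to a deformed orthant as in Kabluchko and Zaporozhets [10]. Our contribution is the solution of the allocation game and of the Bayesian sampling problem.

## 3 Problem Setup and Formulation

A pull of arm $a$ returns an independent sample from $N(\mu_a,I_d)$. Let $\mu$ be the $d\times K$ matrix of means, $\Delta$ the probability simplex in $\mathbb R^K$, and $|\cdot|$ the Euclidean norm. The target is a nonempty closed convex set $S\ne\mathbb R^d$, with support function $\psi(u)=\sup_{\gamma\in S}\langle u,\gamma\rangle$.

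**Definition 1** (feasibility and margin). The instance is *feasible* if $\mathrm{Conv}(\mu)$ meets $S$. Its *margin* is
$$\kappa=\sup_{|u|=1}\Big[\min_a\langle u,\mu_a\rangle-\psi(u)\Big].$$

On an infeasible instance, $\kappa>0$ is the distance between the two sets. On a feasible one, $-\kappa$ is the radius of the largest ball about $0$ in $\mathrm{Conv}(\mu)-S$.

**Definition 2** ($\delta$-correctness). A strategy is *$\delta$-correct* if, whenever $\kappa\ne0$, its stopping time $\tau$ is almost surely finite and it errs with probability at most $\delta$.

The prior gives $\mu$ independent $N(0,1)$ entries. Then $\kappa\ne0$ almost surely, because the centroid $\bar\mu$ has a density given the differences $\mu_a-\bar\mu$. We let $K\to\infty$ with $K/d\to\alpha\in(0,\infty)$, and "whp" means with probability tending to one.

Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $g\in\mathbb R^K$, $h\in\mathbb R^d$ are independent standard Gaussian vectors. We assume that the targets $S=S_K$ have a finite limit
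$$D(y)=\lim_{K\to\infty}\mathbb E\,\mathrm{dist}(yh/\sqrt K,S),\qquad y\ge0.$$
This holds along a subsequence whenever $\mathrm{dist}(0,S)$ is bounded. The function $D$ is convex, nondecreasing and Lipschitz.

Put $M_0(t)=\mathbb P(Z>t)$ and $M_j(t)=\mathbb E(Z-t)_+^j$ for $j=1,2$. For $y\ge1$ define
$$\Gamma(t)=\frac{M_2(t)}{M_1(t)^2},\qquad W(y)=\inf_{t\in\mathbb R}\Big[t+y\sqrt{M_2(t)}\Big],\qquad L(y)=D(y)-W(y).$$
The function $\Gamma$ increases from $1$ to $\infty$, and $\Gamma(0)=\pi$.

**Definition 3** (criticality). The sequence of problems is *critical* if $\inf L=0$.

**Proposition 1.** *If $\inf L>0$, the instance is infeasible whp. If $\inf L<0$, it is feasible whp. In the critical case, $\kappa\to0$ in probability and $L$ has a unique minimizer $y_*>1$.*

Thus a sequence is critical whenever the prior leaves the answer in doubt. In that case we define $t_*$ by $\Gamma(t_*)=y_*^2$. All proofs are in the appendix.

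## 4 The Lower Bound on a Typical Instance

Let $\mathrm{Alt}(\mu)$ be the set of instances with the opposite answer. For $w\in\Delta$ put
$$\sigma_w^2=\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_aw_a|\mu_a-\lambda_a|^2,\qquad T_w=\frac2{\sigma_w^2},\qquad T^*=\min_{w\in\Delta}T_w.$$
Every $\delta$-correct strategy satisfies $\liminf_{\delta\to0}\mathbb E_\mu\tau/\ln(1/\delta)\ge T^*$ [6]. For sampling in fixed proportions $w$, the corresponding bound is $T_w$. The subscript $\mathrm u$ denotes the uniform allocation.

Write $f(p)=\mathrm{dist}(\mu p,S)$ and $\|p\|_w^2=\sum_ap_a^2/w_a$.

**Lemma 1.** *Every $w\in\Delta$ has $\sigma_w\le|\kappa|$. If $w$ has positive entries, then*
$$\sigma_w^2=\begin{cases}\min_{p\in\Delta}f(p)^2/\|p\|_w^2&\mu\text{ infeasible},\\[2pt] \inf_{|u|=1}\sum_aw_a\big(\psi(u)-\langle u,\mu_a\rangle\big)_+^2&\mu\text{ feasible}.\end{cases}$$

The infeasible-case formula stated for $d\ge2$ in [16] would give $T^*=\sum_a2/|\mu_a|^2$ for $S=\{0\}$. That equality fails: the two means $(\pm1,\epsilon)$ have $T^*\ge2/\epsilon^2$. We do not use it.

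For $p\in\mathbb R^K$, let $\nu_p$ be the empirical law of $Kp_1,\dots,Kp_K$. Let $\nu_*$ be the law of $(Z-t_*)_+/M_1(t_*)$.

**Theorem 1.** *For every critical sequence, the following hold in probability.*

1. *$\kappa^2T^*\to2$.*
2. *$T_{\mathrm u}/T^*\to\Gamma(t_*)$. Moreover, every deterministic sequence of allocations $w$ has $T_w/T^*\ge\Gamma(t_*)-o_{\mathbb P}(1)$.*
3. *Uniformly over optimal allocations $w^*$ and minimizers $q$ of $f$ on $\Delta$, we have $\|w^*-q\|_1\to0$, and $\nu_{w^*}\to\nu_*$ weakly.*

By the first statement, optimal sampling makes the whole problem as easy as testing the sign of a single Gaussian mean of size $|\kappa|$.

**Corollary 1.** *(a) If the targets are convex cones, every critical sequence has $T_{\mathrm u}/T^*\to\pi$. Examples are $S=\{0\}$ with $\alpha=2$ and $S=\mathbb R^d_+$ with $\alpha=1$.*

*(b) Let $S=\{\gamma\}$ with $|\gamma|\to\rho$. The sequence is critical exactly when $\alpha\ge2$ and $\rho^2=t/(\alpha M_1(t))$, where $M_0(t)=1/\alpha$. In that case $T_{\mathrm u}/T^*\to\Gamma(t)\ge\pi$.*

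The formulas in (b) give the following values.

| $K/d$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| critical radius $\rho$ | 0 | 0.81 | 1.06 | 1.65 |
| gain | $\pi$ | 4.9 | 6.7 | 17.5 |

For a point target, $\nu_*$ has an atom of mass $1-1/\alpha$ at zero. So about $d$ arms receive almost all the samples, whichever answer is correct. This happens although every mean is a vertex of the hull whp, since $|\mu_a|^2>\langle\mu_a,\mu_b\rangle$ for all $a\ne b$.

In Wendel's window, the characteristic time has an explicit heavy-tailed limit law.

**Theorem 2.** *Let $S=\{0\}$ and $(2d-K)/\sqrt K\to z\in\mathbb R$. Then $\sqrt{8K/\pi}\,\kappa\Rightarrow z+Z$, and hence*
$$\frac{T^*}K\Rightarrow\frac{16}{\pi(z+Z)^2},\qquad\frac{T_{\mathrm u}}K\Rightarrow\frac{16}{(z+Z)^2}.$$

## 5 Algorithm

Let $N_a(n)$, $\hat\mu(n)$ and $\Pi_n$ be the pull counts, the empirical means and the posterior after $n$ rounds.

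### 5.1 Stopping rule

We use a likelihood ratio test, calibrated by the method of mixtures [17]. Once every arm has been pulled, put
$$G_n=\frac12\inf_{\lambda\in\mathrm{Alt}(\hat\mu(n))}\sum_a(N_a(n)-1)|\hat\mu_a(n)-\lambda_a|^2.$$
Stop when $G_n>\ln(1/\delta)+\frac{Kd}2\ln(1+n)$, and report the answer for $\hat\mu(n)$.

**Lemma 2.** *Under any sampling rule, this test errs with probability at most $\delta$.*

### 5.2 Sampling rule

We keep the conditioning step of [11, 16] and use barycentric coordinates as the weights. Assume that $K$ exceeds the codimension of the affine hull of $S$, so that feasibility has positive probability. This holds eventually along every critical sequence (Section A.4).

> **Algorithm 1: Barycentric Thompson-CHM**, with parameter $\theta\in(0,1/2]$.
>
> Pull each arm once. Then repeat the following until the stopping rule applies.
>
> 1. Draw $\lambda\sim\Pi_n(\cdot\mid\text{feasible})$.
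> 2. Choose any $p_n\in\Delta$ with $\lambda p_n\in S$.
> 3. Pull an arm drawn from $(1-\theta)p_n+\theta\mathbf 1/K$.

**Theorem 3.** *Algorithm 1 is $\delta$-correct. Along a critical sequence, whp the instance satisfies*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu\tau}{\ln(1/\delta)}\le(1+2\sqrt\theta)^2\,T^*.$$

This is a high-dimensional effect. For two means $-a<0<b$ on the line, the barycentric weights of $0$ are proportional to $(1/a,1/b)$, whereas the optimal weights are proportional to $(1/a^2,1/b^2)$.

## 6 Extension to a Constant Number of Pulls per Arm

Characteristic times send $\delta$ to zero before the dimension grows, so they ignore the cost of learning the allocation. We now let the dimension grow first. Let $e^*(m)$ be the least error probability, averaged over the prior, of any adaptive strategy with $mK$ pulls. Let $e_{\mathrm u}(m)$ be the least error when every arm is pulled $m$ times.

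**Theorem 4.** *Under the assumptions of Theorem 2,*
$$\lim_{m\to\infty}\limsup_{K\to\infty}\Big|\sqrt m\,e^*(m)-\frac{4\varphi(z)}\pi\Big|=0,\qquad\lim_{m\to\infty}\limsup_{K\to\infty}\Big|\sqrt m\,e_{\mathrm u}(m)-\frac{4\varphi(z)}{\sqrt\pi}\Big|=0.$$

Uniform sampling therefore needs $\pi$ times as many pulls to reach the same small error. Two batches attain the optimum. The first is a short uniform batch, and the second follows a minimizer of $|\hat\mu p|$ over $\Delta$.

## 7 Discussion and conclusion

On a typical critical instance, the value of adaptivity is an explicit constant, and one convex program gives the optimal allocation to first order. The target enters the limit only through the number $t_*$.

Our results assume Gaussian noise, a Gaussian prior and $K$ proportional to $d$. We do not determine the gain away from criticality. We also make no claim about the running time of the conditional draw or the stopping statistic in Algorithm 1.

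## References

1. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
2. A. Atsidakou, S. Katariya, S. Sanghavi, B. Kveton. Bayesian fixed-budget best-arm identification. arXiv:2211.08572.
3. H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
4. A. Gangrade, A. Gopalan, V. Saligrama, C. Scott. Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648.
5. E. Gardner. The space of interactions in neural network models. *J. Phys. A*, 1988.
6. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
7. L. Goldstein, I. Nourdin, G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. arXiv:1411.6265.
8. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
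9. K. Jang, J. Komiyama, K. Yamazaki. Fixed confidence best arm identification in the Bayesian setting. arXiv:2402.10429.
10. Z. Kabluchko, D. Zaporozhets. Absorption probabilities for Gaussian polytopes, and regular spherical simplices. arXiv:1704.04968.
11. E. Kaufmann, W. Koolen, A. Garivier. Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*, 2018.
12. A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
13. M. McCoy, J. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.*, 2014.
14. L. Niss, Y. Sun, A. Tewari. Achieving representative data via convex hull feasibility sampling algorithms. arXiv:2204.06664.
15. M. Opper. Learning times of neural networks: exact solution for a perceptron algorithm. *Phys. Rev. A*, 1988.
16. G. Qiao, A. Tewari. An asymptotically optimal algorithm for the convex hull membership problem. arXiv:2302.02033.
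17. H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.
18. P. Singhvi, Y. Zou, A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.
19. C. Thrampoulidis, S. Oymak, B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
20. J. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

## A Appendix and Proofs

Write $y(p)=\sqrt K|p|=\|p\|_{\mathrm u}$. The mixtures that nearly reach the target form the set
$$\mathcal P_\epsilon=\{p\in\Delta:f(p)\le\epsilon\,y(p)\}.$$
For $p,w\in\Delta$ with $w$ positive, Cauchy–Schwarz gives
$$\|p\|_w^2=1+\sum_a\frac{(p_a-w_a)^2}{w_a}\ge1+\|p-w\|_1^2.\tag{A.1}$$
In particular, $y(p)\ge1$ on $\Delta$.

### A.1 Deterministic bounds

**Proof of Lemma 1.** Translating all the means by a common vector shows that $\sigma_w\le|\kappa|$.

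An instance $\lambda$ is feasible exactly when $\lambda p\in S$ for some $p\in\Delta$. The least value of $\sum_aw_a|\lambda_a-\mu_a|^2$ subject to $(\lambda-\mu)p=v$ is $|v|^2/\|p\|_w^2$. This gives the first formula.

An instance $\lambda$ is infeasible exactly when some unit $u$ has $\langle u,\lambda_a\rangle>\psi(u)$ for all $a$. Moving each mean to this half-space gives the second formula. ∎

**Lemma 3.** *Let $0<|\kappa|<\epsilon$, and let $w\in\Delta$ be positive.*

*(a) We have $\sigma_w\le|\kappa|/\min_{\mathcal P_\epsilon}\|p\|_w$.*

*(b) If $w_a\ge\theta/K$ for all $a$ and $|\kappa|\le\epsilon\sqrt\theta$, then $\sigma_w\ge|\kappa|/\max_{\mathcal P_\epsilon}\|p\|_w$.*

*(c) Suppose in addition that $\theta\le1/2$, that $y(p-p')\le\theta$ for all $p,p'\in\mathcal P_\epsilon$, and that $w=(1-\theta)q+\theta\mathbf 1/K$ with $q\in\mathrm{Conv}(\mathcal P_\epsilon)$. Then $\sigma_w\ge|\kappa|/(1+2\sqrt\theta)$.*

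**Proof.** *Infeasible case.* A minimizer of $f$ lies in $\mathcal P_\epsilon$, which proves (a). For (b), use $f\ge\kappa$ on $\mathcal P_\epsilon$. Outside this set,
$$f(p)>\epsilon y(p)\ge\epsilon\sqrt\theta\,\|p\|_w\ge\kappa\|p\|_w,$$
which suffices by (A.1).

*Feasible case.* Let $Q=\mathrm{Conv}(\mu)-S$. For a unit vector $u$, write $-|\kappa|u=\mu p-\gamma$ with $p\in\Delta$ and $\gamma\in S$. Then $p\in\mathcal P_\epsilon$ and
$$\sum_ap_a\big(\psi(u)-\langle u,\mu_a\rangle\big)\ge|\kappa|.$$
Cauchy–Schwarz and Lemma 1 give (b).

For (a), consider the convex set
$$C=\{r(\mu p-\gamma):p\in\Delta,\ \gamma\in S,\ 0\le r\le1/\|p\|_w\}.$$
Its support function in the unit direction $-u$ is $\big(\sum_aw_a(\psi(u)-\langle u,\mu_a\rangle)_+^2\big)^{1/2}\ge\sigma_w$. So $C$ contains the open ball of radius $\sigma_w$.

For a unit $v$ and $0<\sigma<\sigma_w$, write $\sigma v=r(\mu p-\gamma)$. Then $(\sigma/r)v\in Q$ and $\sigma/r\ge\sigma\|p\|_w$. Moreover, either $\sigma/r>\epsilon$ or $p\in\mathcal P_\epsilon$. Since $Q$ is convex and contains $0$, we obtain
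$$|\kappa|\ge\min\Big(\epsilon,\ \sigma\min_{\mathcal P_\epsilon}\|p\|_w\Big).$$
As $|\kappa|<\epsilon$, this proves (a).

In both cases (c) follows from (b), because every $p\in\mathcal P_\epsilon$ has
$$\|p\|_w\le\|q\|_w+y(p-q)/\sqrt\theta\le(1-\theta)^{-1/2}+\sqrt\theta\le1+2\sqrt\theta.\qquad∎$$

### A.2 Gaussian estimates

#### A.2.1 Preliminaries

Let $R=\sqrt{M_2}$. Then $R'=-\Gamma^{-1/2}$ and $R''=(M_0M_2-M_1^2)/R^3>0$. Hence $\Gamma$ is strictly increasing. It tends to $1$ at $-\infty$, and it is unbounded because $\Gamma\ge1/M_0$.

For $y>1$, the infimum defining $W$ is attained where $\Gamma(t)=y^2$. Gaussian integration by parts gives $M_0=M_2+tM_1$, so at this $t$,
$$W(y)=t+\frac{M_2}{M_1}=\frac{M_0}{M_1},\qquad W'(y)=\sqrt{M_2}.\tag{A.2}$$
Thus $W$ is continuous, strictly increasing, strictly concave and unbounded. It satisfies $W(1)=0$, $W'(1+)=\infty$ and $W(y)/y\to0$.

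We use Gordon's inequality in the form of [19, Theorem II.1(i)]. Let $H,g,h$ be independent standard Gaussian arrays of compatible sizes, let $X,U$ be compact, and let $\phi$ be continuous. Then
$$\mathbb P\Big(\min_{x\in X}\max_{u\in U}[u^\top Hx+\phi(x,u)]<c\Big)\le2\,\mathbb P\Big(\min_{x\in X}\max_{u\in U}[|x|h^\top u-|u|g^\top x+\phi(x,u)]\le c\Big).$$
Take $U$ to be the unit ball and write a distance through a support function. For a nonempty closed convex set $C$ and a continuous function $r$, we get
$$\mathbb P\big(\exists x\in X:\mathrm{dist}(Hx,C)<r(x)\big)\le2\,\mathbb P\big(\exists x\in X:\mathrm{dist}(|x|h,C)-(g^\top x)_+\le r(x)\big).\tag{A.3}$$
If $C$ is unbounded, first intersect it with a ball and let the radius grow. For each outcome, all the distances involved are eventually constant.

For every $\epsilon>0$, whp,
$$\mathrm{dist}(yh/\sqrt K,S)\ge D(y)-\epsilon y\quad(y\ge1),\qquad(g^\top p)_+\le W(y(p))+\epsilon y(p)\quad(p\in\Delta).\tag{A.4}$$

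For the first bound, the left side is convex in $y$ and converges pointwise in probability by Gaussian concentration. It therefore converges uniformly on compact intervals. Choose $B\ge2$ so that $D(B)-D(B-1)$ is within $\epsilon/2$ of the limiting slope of $D$. The secant through $B-1$ and $B$ then gives the bound for $y\ge B$.

For the second bound, every $t$ gives
$$g^\top p\le t+\langle(g-t)_+,p\rangle\le t+y(p)\,|(g-t)_+|/\sqrt K,\tag{A.5}$$
and $|(g-t)_+|/\sqrt K\to R(t)$. Finitely many values of $t$ suffice. One value with $R(t)<\epsilon/4$ covers all large $y$, and compactness covers the rest.

#### A.2.2 Proof of Proposition 1

If $\inf L\ge0$, then $D\ge W$ is unbounded, so $L(y)/y$ has a positive limit at infinity. If $\inf L>0$, it follows that $\inf L(y)/y>0$. Then (A.3) and (A.4) show that $f>0$ on $\Delta$ whp.

Next fix $y>1$, take $t$ with $\Gamma(t)=y^2$, and let $p\in\Delta$ be proportional to $(g-t)_+$. By the law of large numbers, $y(p)\to y$ and $g^\top p\to W(y)$. Apply Gordon's inequality to $-\kappa$, with the unit sphere as the minimizing set and $\Delta$ as the maximizing set. This gives
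$$\mathbb P(\kappa>c)\le2\,\mathbb P\big(\mathrm{dist}(|p|h,S)-g^\top p\ge c\big)+o(1).$$
An unbounded $S$ can again be truncated, since truncation only increases $\kappa$. Hence $\kappa\le L(y)+o_{\mathbb P}(1)$ for every $y>1$. This settles the case $\inf L<0$, and gives $\kappa\le o_{\mathbb P}(1)$ in the critical case.

In the critical case, $L$ is strictly convex, tends to infinity and has slope $-\infty$ at $1$. So it has a unique minimizer $y_*>1$.

For $b>0$ put $L_b(y)=D(\sqrt{y^2+b^2})-W(y)\ge L(y)$. Since $D\ge W$ and $W$ is strictly increasing, $L_b(y_*)>0$. Therefore $\inf L_b(y)/y>0$. Apply (A.3) and (A.4) with $H=[\mu,\xi]$ and $x=(p,b/\sqrt K)$, where $\xi$ is an independent standard Gaussian column. They show that the means $\mu_a+b\xi/\sqrt K$ form an infeasible instance whp. Thus $\kappa\ge-b|\xi|/\sqrt K$ whp. As $b$ is arbitrary, $\kappa\to0$ in probability. ∎

#### A.2.3 Rigidity

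Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

**Lemma 4.** *Along a critical sequence, for every $\eta>0$ there is $\epsilon>0$ such that, whp, all $p,p'\in\mathcal P_\epsilon$ satisfy*
$$\mathcal W_2(\nu_p,\nu_*)\le\eta,\qquad|y(p)-y_*|\le\eta,\qquad y(p-p')\le\eta.$$

**Proof.** Write $o_\epsilon(1)$ for quantities with a deterministic bound that tends to zero with $\epsilon$. Suppose that (A.4) holds and that $p\in\Delta$ satisfies
$$\mathrm{dist}(|p|h,S)-(g^\top p)_+\le2\epsilon y(p).$$
Then $L(y(p))\le4\epsilon y(p)$, which forces $y(p)=y_*+o_\epsilon(1)$. Since $D(y_*)=W(y_*)>0$, for small $\epsilon$ it also follows that $g^\top p\ge W(y_*)-o_\epsilon(1)$.

Put $v=(g-t_*)_+/(KM_1(t_*))$. By (A.5) and (A.2), $K\langle v,p\rangle\ge y_*^2-o_\epsilon(1)$. The law of large numbers gives $y(v)\to y_*$ and $\mathcal W_2(\nu_v,\nu_*)\to0$. Hence $y(p-v)^2\le o_\epsilon(1)+o_{\mathbb P}(1)$. For small $\epsilon$, whp every such $p$ therefore has $\mathcal W_2(\nu_p,\nu_*)<\eta$.

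Now apply (A.3) to the compact set $\{p\in\Delta:\mathcal W_2(\nu_p,\nu_*)\ge\eta\}$ with $r(p)=2\epsilon y(p)$. This proves the first bound. The second follows because $\nu_p$ and $\nu_*$ have second moments $y(p)^2$ and $y_*^2$.

For the third bound, let $\bar p=(p+p')/2$. Since $f$ is convex and $|p|,|p'|\le2|\bar p|$, we have $\bar p\in\mathcal P_{2\epsilon}$. Choose $\epsilon$ so that $|y(\cdot)-y_*|\le\eta'<1$ on $\mathcal P_{2\epsilon}$. The parallelogram law gives
$$y(p-p')^2=2y(p)^2+2y(p')^2-4y(\bar p)^2\le16y_*\eta'.$$
Take $\eta'$ small enough. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Fix $\theta\in(0,1/2]$, and take $\epsilon$ from Lemma 4 with $\eta=\theta$. Since $\kappa\to0$, Lemma 3 applies whp, and every minimizer $q$ of $f$ lies in $\mathcal P_\epsilon$.

Lemmas 1 and 3(c) give $1\le\kappa^2T^*/2\le(1+2\sqrt\theta)^2$. For the uniform allocation, Lemma 3(a) and (b) place $\kappa^2T_{\mathrm u}/2$ between $(y_*-\theta)^2$ and $(y_*+\theta)^2$. Letting $\theta\to0$ proves statement 1 and the limit in statement 2.

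Let $w$ be deterministic and put $w'=(1-\theta)w+\theta\mathbf 1/K$. Then $\sigma_{w'}^2\ge(1-\theta)\sigma_w^2$, so Lemma 3(a) gives
$$\kappa^2T_w/2\ge(1-\theta)\big(\|q\|_{w'}-\sqrt\theta\big)^2.$$
Take $q$ to be the minimizer of least norm, whose coordinates are exchangeable. We have $\|q\|_{w'}^2=\sum_ac_aKq_a^2$, where the numbers $c_a=1/(Kw'_a)$ are at most $1/\theta$ and have average at least $1$.

Given the unordered coordinates of $q$, this sum has mean at least $y(q)^2$. Its conditional variance is at most
$$\frac1{K-1}\sum_ac_a^2\sum_a(Kq_a^2)^2\le2\theta^{-2}y(q)^2\max_aKq_a^2.$$
The convergence of $\nu_q$ in $\mathcal W_2$ implies $\max_aKq_a^2\to0$. Hence $\|q\|_{w'}\ge y_*-o_{\mathbb P}(1)$, and letting $\theta\to0$ completes statement 2.

Finally, apply Lemma 3(a) and (A.1) to $(1-\beta)w^*+\beta\mathbf 1/K$, and let $\beta\to0$. This gives
$$\min_{p\in\mathcal P_\epsilon}\|p-w^*\|_1^2\le\kappa^2T^*/2-1\to0.$$
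Every $p\in\mathcal P_\epsilon$ has $\|p-q\|_1\le y(p-q)\le\theta$, so $\|w^*-q\|_1\to0$. This norm bounds the $\mathcal W_1$ distance between $\nu_{w^*}$ and $\nu_q$, which proves statement 3. ∎

**Corollary 1.** When $D$ is differentiable, convexity of $L$ shows that criticality means $D=W$ and $D'=W'$ at some $y>1$.

For cones, $D(y)=cy$, so these equations give $W=yW'$. Since $W=t+yW'$, they hold exactly when $t_*=0$ and $c=1/\sqrt2$. The origin has $c^2=1/\alpha$ and the orthant has $c^2=1/(2\alpha)$.

For a point, $D(y)^2=y^2/\alpha+\rho^2$. By (A.2), the equation $DD'=WW'$ reads $M_0(t)=1/\alpha$. The equation $D=W$ then reads
$$\rho^2=\frac{M_0(M_0-M_2)}{M_1^2}=\frac t{\alpha M_1}.$$
This requires $t\ge0$, that is, $\alpha\ge2$. ∎

### A.4 Proofs for the algorithm

**Lemma 2.** Mixing the Gaussian likelihood ratios over standard normal shifts of the means gives the nonnegative mean-one martingale
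$$\prod_a(1+N_a)^{-d/2}\exp\Big(\frac{N_a^2|\hat\mu_a-\mu_a|^2}{2(1+N_a)}\Big).$$
On an error, $\mu\in\mathrm{Alt}(\hat\mu(\tau))$. Since $N^2/(1+N)\ge N-1$, the martingale then exceeds $1/\delta$. Apply Ville's inequality. ∎

**The feasible set.** Let $k$ be the codimension of the affine hull of $S$. If $k\ge K$ infinitely often, then $D(y)\ge y$. But $W(y)\le y/\sqrt2$, by taking $t=0$. So critical sequences have $K>k$ eventually.

When $K>k$, every feasible $\lambda$ is a limit of instances with negative margin. To see this, start from $\lambda p=\gamma\in S$. Perturb $p$ to be positive, and move $\gamma$ slightly into the relative interior of $S$. Perturb $\lambda$ so that $\mathrm{Conv}(\lambda)-S$ has full dimension. Finally, translate the means to restore $\lambda p=\gamma$. Then $0$ is an interior point of $\mathrm{Conv}(\lambda)-S$.

**Theorem 3.** Fix an instance with $\kappa\ne0$. In this proof, constants may depend on the instance, and $o(1)$ refers to time.

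Let $\mathcal E_j$ be the event that, for every $a$, the count $N_a(j)$ is within $j^{3/4}$ of the sum of its conditional pull probabilities, and $|\hat\mu_a(j)-\mu_a|\le j^{-1/4}$. For large $j$, the first condition gives $N_a(j)\ge\theta j/(2K)$. Azuma's inequality and a Gaussian tail bound, summed over the possible counts, give $\mathbb P(\mathcal E_j^c)\le Ce^{-c\sqrt j}$.

On $\mathcal E_j$ we have $G_j\ge c'j$ for large $j$, because $\sigma_{\mathrm u}>0$. So the algorithm stops almost surely, and it is $\delta$-correct by Lemma 2.

Now take $\epsilon$ from Lemma 4 with $\eta=\theta$. Whp the instance satisfies that lemma and $5|\kappa|\le\epsilon\sqrt\theta$. Fix such an instance.

By the description of the feasible set, there is a nonempty open set of feasible $\lambda$ with $\max_a|\lambda_a-\mu_a|\le2|\kappa|$. On $\mathcal E_j$, the posterior has independent columns $N(\tilde\mu_a,I_d/(N_a+1))$ with $\tilde\mu=\mu+o(1)$. Integrating its density over that open set, and using a chi-square tail bound, we get
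$$\Pi_j(\text{feasible})\ge e^{-j(2\kappa^2+o(1))},\qquad\Pi_j\Big(\sum_a(N_a+1)|\lambda_a-\tilde\mu_a|^2>9\kappa^2j\Big)\le e^{-j(9\kappa^2/2-o(1))}.$$
Thus, except with exponentially small probability, the conditioned draw satisfies
$$f(p_j)\le|(\mu-\lambda)p_j|\le3|\kappa|\sqrt{2/\theta}\,y(p_j)+o(1)\le\epsilon y(p_j),$$
where the second step is Cauchy–Schwarz.

Let $\mathcal E'_n$ be the event that $\mathcal E_j$ holds and $p_j\in\mathcal P_\epsilon$ for all $j\in[\sqrt n,n]$. Then $\sum_n(1-\mathbb P(\mathcal E'_n))<\infty$. On $\mathcal E'_n$, the vector $N(n)/n$ is within $o(1)$ of an allocation covered by Lemma 3(c). Also $\mathrm{Alt}(\hat\mu(n))=\mathrm{Alt}(\mu)$ for large $n$. Therefore
$$G_n\ge n\Big(\frac{\kappa^2}{2(1+2\sqrt\theta)^2}-o(1)\Big).$$
Summing $\mathbb P(\tau>n)$ over $n$ and using $T^*\ge2/\kappa^2$ proves the theorem. ∎

### A.5 Proofs in Wendel's window

Here $S=\{0\}$ and $K/d\to2$, so $y_*=\sqrt\pi$. Put $c_0=1/\sqrt{2\pi}$. A bar over a vector in $\mathbb R^K$ denotes the average of its coordinates, and $v_-=(-v)_+$.

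**Lemma 5.** *For every $\eta>0$ there is $\epsilon>0$ such that the following holds whp. All unit vectors $u,u'$ with $|(\mu^\top u)_-|,|(\mu^\top u')_-|\le\epsilon\sqrt K$ satisfy $|\langle u,\bar\mu\rangle-c_0|\le\eta$ and $|u-u'|\le\eta$.*

**Proof.** For small $\eta'>0$, let $C_\pm=\{v\in\mathbb R_+^K:\pm(\bar v-c_0)\ge\eta'\}$. Every $v\ge0$ satisfies $|g-v|^2\ge|g_-|^2+|g_+-v|^2$. Hence
$$\mathrm{dist}(g,C_\pm)-|h|\ge\sqrt K\Big(\sqrt{1/2+\eta'^2}-\sqrt{1/2}-o_{\mathbb P}(1)\Big).$$
Apply (A.3) to $\mu^\top$ on the unit sphere. For small $\epsilon$, whp every unit $u$ with $|(\mu^\top u)_-|\le4\epsilon\sqrt K$ has $(\mu^\top u)_+\notin C_+\cup C_-$. So it satisfies $|\langle u,\bar\mu\rangle-c_0|\le\eta'+4\epsilon\le2\eta'$.

Since $|\bar\mu|\le1$ whp, the vectors in the lemma have $|u+u'|\ge2c_0-4\eta'\ge1/2$. The preceding conclusion therefore applies to $(u+u')/|u+u'|$. It gives $|u+u'|\ge(2c_0-4\eta')/(c_0+2\eta')$, which tends to $2$ as $\eta'\to0$. ∎

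#### A.5.1 Proof of Theorem 2

Fix $\ell\in\mathbb R$, put $\beta=\ell/\sqrt K$, and let $\kappa_\ell$ be the margin of the means $\mu_a+\beta\bar\mu$. The directions that attain $\kappa$ and $\kappa_\ell$ both satisfy $\min_a\langle u,\mu_a\rangle\ge-o_{\mathbb P}(1)$. Lemma 5 therefore gives
$$\sqrt K\kappa_\ell=\sqrt K\kappa+\ell c_0+o_{\mathbb P}(1).\tag{A.6}$$
Moreover, $\kappa_\ell>0$ exactly when $\ker\mu$ meets the cone $C=\{p+\beta\bar p\mathbf 1:p\ge0\}$ only at $0$.

Let $V$ be distributed according to the conic intrinsic volumes of $C$. We use two facts from [1, 13], stated in [7, equations (7), (22), (23)]. First, the length of the projection of $g$ onto $C$ has the mixture law $\chi_V$. Second,
$$\mathbb P(V\le d-1)\le\mathbb P(\ker\mu\cap C=\{0\})\le\mathbb P(V\le d).$$

For a unit vector $p\ge0$, put $b=\sqrt K\bar p\in[0,1]$. Whp the length of the projection is the maximum over such $p$ of
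$$\frac{g^\top p+\ell b\bar g}{\sqrt{1+(2\beta+\beta^2)b^2}}=(1-\beta b^2)\,g^\top p+o_{\mathbb P}(1),$$
where the error is uniform in $p$. A maximizer has $g^\top p\ge|g_+|-O_{\mathbb P}(1)$. It is therefore within $o_{\mathbb P}(1)$ of $g_+/|g_+|$, for which $b^2\to1/\pi$. So the length of the projection is
$$|g_+|-\frac\ell{\pi\sqrt2}+o_{\mathbb P}(1).$$

Since $\mathrm{Var}(Z_+^2)=5/4$, we have $|g_+|-\sqrt{K/2}\Rightarrow N(0,5/8)$. In particular $V\to\infty$ in probability. Conditionally on $V$, the difference $\chi_V-\sqrt V$ is then asymptotically $N(0,1/2)$. Dividing characteristic functions gives
$$\sqrt V-\sqrt{K/2}\Rightarrow N\Big(-\frac\ell{\pi\sqrt2},\ \frac18\Big).$$

Since $\sqrt d-\sqrt{K/2}\to z/\sqrt8$, we obtain $\mathbb P(\kappa_\ell>0)\to\Phi(z+2\ell/\pi)$ for every $\ell$. By (A.6), this means $\sqrt{8K/\pi}\,\kappa\Rightarrow z+Z$. The other two limits follow from Theorem 1. ∎

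#### A.5.2 Proof of Theorem 4

**Step 1: the signed distance.** Let $s(\mu)=\mathrm{sign}(\kappa)\sqrt K\sigma_{\mathrm u}$. This is the signed Frobenius distance to the boundary of the feasible set, so it is $1$-Lipschitz. By Theorems 1 and 2, $\sqrt8\,s\Rightarrow z+Z$. The limit law of $s$ has density $f_0=\sqrt8\,\varphi(z)$ at zero.

By Lemma 1,
$$s=\min_{x\ge0,\,|x|=1}|\mu x|\quad\text{if }s>0,\qquad s=-\min_{|u|=1}|(\mu^\top u)_-|\quad\text{if }s<0.$$
In the first case, take a minimizer $x$ and put $u=\mu x/s$. The first-order condition gives $\mu^\top u\ge0$. In the second case, take a minimizer $u$ and put $x=(\mu^\top u)_-/|s|$. The first-order condition gives $\mu x=su$.

In each case, freezing the minimizer gives a differentiable function that touches $s$ from one side. Hence, almost everywhere,
$$\nabla s=ux^\top,\qquad|\mu x|=|s|,\qquad|(\mu^\top u)_-|\le|s|.\tag{A.7}$$

Call $(u,x)$ a *pair* if both are unit vectors, $x\ge0$, and both $|\mu x|$ and $|(\mu^\top u)_-|$ are at most $m^{-1/4}\sqrt K$. For a pair, $x/\|x\|_1\in\mathcal P_{m^{-1/4}}$. By Lemmas 4 and 5, there are $\eta_m\to0$ such that for each fixed $m$, whp, all pairs satisfy
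$$\big|\|x\|_1/\sqrt K-\pi^{-1/2}\big|\le\eta_m,\qquad|u-u'|+|x-x'|\le\eta_m.\tag{A.8}$$

If the theorem failed, it would fail along a sequence $m\to\infty$ with $K=K(m)$ as large as we please. We work along such a sequence, and choose $K\ge m^2$ so large that:

- the Kolmogorov distance between $s$ and its limit is at most $1/m$;
- each of the events (A.8), $\{|s|\le K^{1/4}\}$ and $\{\|H\|_{\mathrm{op}}\le2\sqrt K\}$ fails with probability at most $1/(5m)$, where $H$ is a standard Gaussian $d\times K$ matrix.

Put $X=\sqrt m\,s$. For every bounded interval $I$,
$$\sqrt m\,\mathbb P(X\in I)\to f_0|I|,\tag{A.9}$$
and the left side is bounded uniformly over all unit intervals.

**Step 2: linearization under the posterior.** Let $\zeta=\eta_m^2+4m^{-1/4}$ and $\theta\in[\sqrt\zeta,1]$. Consider any strategy that pulls each arm at least $\theta m$ times. Let $\mathcal F$ be its final history and put $n_a=N_a+1$. Given $\mathcal F$, the columns of $\mu$ are independent Gaussians with covariances $I_d/n_a$.

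Let $\mu'$ be a conditionally independent copy of $\mu$. Its marginal law is the prior. Also $\mu-\mu'=\sqrt2H\,\mathrm{diag}(n_a^{-1/2})$ with $H$ standard Gaussian.

Let $\mathcal A$ be the event that (A.8) holds for $\mu$, that $|s(\mu)|,|s(\mu')|\le K^{1/4}$, and that $\|H\|_{\mathrm{op}}\le2\sqrt K$. For the two-batch strategy below, include in $\mathcal A$ the same operator norm bound for the standardized noise of the first batch. Then $\mathbb P(\mathcal A^c)\le1/m$.

On $\mathcal A$ we have $\|\mu-\mu'\|_{\mathrm{op}}=o(m^{-1/4}\sqrt K)$. By (A.7), the gradients at $\mu$ and at $\mu'$ both come from pairs for $\mu$. They therefore differ by at most $\eta_m$ in Frobenius norm.

Let $\mathcal G=\{\mathbb P(\mathcal A^c\mid\mathcal F)\le m^{-1/4}\}$, so that $\mathbb P(\mathcal G^c)\le m^{-3/4}$. Put $J=\mathbb E[\nabla s\mid\mathcal F]$. On $\mathcal G$,
$$\mathbb E\big[\|\nabla s-J\|_F^2\mid\mathcal F\big]\le\zeta.\tag{A.10}$$
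Apply the Gaussian Poincaré inequality to $s(\mu)-\langle J,\mu\rangle$ under the posterior. On $\mathcal G$ it gives
$$X=Y+vZ+e,\qquad v^2=m\sum_a\frac{|J_a|^2}{n_a},\qquad\mathbb E[e^2\mid\mathcal F]\le\frac\zeta\theta\le\sqrt\zeta.\tag{A.11}$$
Here $Y=\mathbb E[X\mid\mathcal F]$, the $J_a$ are the columns of $J$, and $Z$ is standard normal given $\mathcal F$.

By (A.10) and Markov's inequality, for each history in $\mathcal G$ some outcome in $\mathcal A$ has $\|J-ux^\top\|_F\le2\sqrt\zeta$. With (A.8), this shows that on $\mathcal G$,
$$\sum_a|J_a|^2=1+o(1),\qquad\sum_a|J_a|=(1+o(1))\sqrt{K/\pi}.\tag{A.12}$$

**Step 3: from posterior variance to error.** Let $\mathrm{err}$ be the Bayes error for the sign of $X$. We claim that if $v_0-o(1)\le v\le C$ on $\mathcal G$, for constants $v_0,C>0$, then
$$\liminf\sqrt m\,\mathrm{err}\ge f_0v_0\sqrt{2/\pi}=\frac{4\varphi(z)v_0}{\sqrt\pi}.\tag{A.13}$$
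We also claim that $\sqrt m\,\mathrm{err}$ converges to this value if $v=v_0+o(1)$ on $\mathcal G$.

Define the measures $\Lambda_m=\sqrt m\,\mathbb P((Y,v)\in\cdot\,,\ \mathcal G)$. On $\mathcal G$ the conditional variance of $X$ is bounded. By Chebyshev's inequality and the uniform bound after (A.9), the masses $\Lambda_m([k,k+1]\times\mathbb R)$ are bounded uniformly in $m$ and $k$. So every subsequence has a further subsequence along which $\Lambda_m$ converges vaguely. Its limit $\Lambda$ is supported on $v_0\le v\le C$.

By (A.11), on $\mathcal G$ the conditional distribution function of $X$ is uniformly within $o(1)$ of that of $N(Y,v^2)$. By Chebyshev's inequality again, both $\mathbb P(X\in I\mid\mathcal F)$ and the conditional Bayes error are $O(1/(1+Y^2))$ there. Since $\sqrt m\,\mathbb P(\mathcal G^c)\to0$, we may pass to the limit and obtain
$$\int\mathbb P(y+vZ\in I)\,d\Lambda=f_0|I|,\qquad\sqrt m\,\mathrm{err}\to\int\Phi(-|y|/v)\,d\Lambda.$$

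Let $Z'$ be an independent standard normal variable, and let $\Lambda'$ be the measure induced from $\Lambda$ by $y'=y+\sqrt{v^2-v_0^2}\,Z'$. The first identity says that $\Lambda'*N(0,v_0^2)=f_0\,dy$. Hence $e^{-y^2/(2v_0^2)}\Lambda'(dy)$ and $f_0e^{-y^2/(2v_0^2)}dy$ have the same two-sided Laplace transform. It follows that $\Lambda'=f_0\,dy$.

Since $\mathbb E\,\Phi(\pm y'/v_0)=\Phi(\pm y/v)$, we have $\Phi(-|y|/v)\ge\mathbb E\,\Phi(-|y'|/v_0)$, with equality when $v=v_0$. Finally, $\int\Phi(-|y|/v_0)\,dy=v_0\sqrt{2/\pi}$. This proves both claims.

**Step 4: the three bounds.**

*Uniform sampling.* Take $\theta=1$. By (A.12), $v=1+o(1)$ on $\mathcal G$. Step 3 gives the limit for $e_{\mathrm u}$.

*Arbitrary strategies.* Fix $\theta\in(0,1)$. Given a strategy with $mK$ pulls, add $\lceil\theta m\rceil$ pulls of every arm at the end. This cannot increase the Bayes error. Now $v\le\theta^{-1/2}$, while Cauchy–Schwarz and (A.12) give
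$$v^2\ge\frac{m\big(\sum_a|J_a|\big)^2}{\sum_an_a}\ge\frac{1-o(1)}{\pi(1+\theta)}.$$
Apply (A.13) and let $\theta\to0$. This gives $\liminf\sqrt m\,e^*(m)\ge4\varphi(z)/\pi$.

*Two batches.* Take $\theta=\sqrt\zeta\to0$. Pull each arm $\lceil\theta m\rceil$ times, and let $\hat p$ minimize $|\hat\mu p|$ over $\Delta$. Then pull arm $a$ a further $\lfloor(1-2\theta)mK\hat p_a\rfloor$ times. For large $m$ the total is at most $mK$.

On $\mathcal A$, take $(u,x)$ from (A.7) and put $q=x/\|x\|_1$. By (A.8), $|q|\le2/\sqrt K\le2|\hat p|$. Therefore
$$|\mu\hat p|\le|\mu q|+\|\hat\mu-\mu\|_{\mathrm{op}}(|q|+|\hat p|)\le\Big(2|s|+6\sqrt{K/(\theta m)}\Big)|\hat p|\le m^{-1/4}\sqrt K\,|\hat p|.$$
So $(u,\hat x)$ is a pair, where $\hat x=\hat p/|\hat p|$.

The vector $\hat x$ is $\mathcal F$-measurable. Using (A.8) at the outcome chosen before (A.12), we find that on $\mathcal G$ we have $K|\hat p|^2=\pi+o(1)$, and that $(|J_a|)_a$ is within $3\sqrt\zeta$ of $\hat x$. Since $n_a\ge\max\big(\theta m,(1-2\theta)mK\hat p_a\big)$,
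$$v\le\frac1{\sqrt{(1-2\theta)K|\hat p|^2}}+\frac{3\sqrt\zeta}{\sqrt\theta}=\pi^{-1/2}+o(1).$$
Cauchy–Schwarz gives the matching lower bound on $v$ as before. Step 3 with $v_0=\pi^{-1/2}$ shows that this strategy has $\sqrt m\,\mathrm{err}\to4\varphi(z)/\pi$. ∎
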